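# Optimal Task Assignment in Crowdsourced Classification via Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation is an exactly optimal estimator for the Dawid–Skene model on random regular assignments with enough workers per task. We ask whether the random regular assignment is itself the best one with its degrees, and show that it is not. We consider crowds in which only a small fraction $\varepsilon$ of the workers are not spammers. We determine, with its leading constant, the smallest workload at which some assignment can amplify an arbitrarily weak bias of the crowd toward the truth. This workload has order $\sqrt{\log(1/\varepsilon)}/\varepsilon$. It is attained by a linear-time algorithm on an assignment with many 4-cycles, and the converse holds for every assignment and every estimator. Locally tree-like assignments need at least order $\log(1/\varepsilon)/\varepsilon$, even with unlimited computation, and the spectral barrier has order $1/\varepsilon^2$.

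## 1 Introduction

A requester who buys labels from a crowd makes two decisions: who answers which task, and how the answers are combined. Suppose that each task may go to $\ell$ workers and each worker accepts $r$ tasks. Under the model of Dawid and Skene [2], the second decision is well understood. Ok, Oh, Shin and Yi [1] proved that on a random $(\ell,r)$-regular assignment with $\ell$ large enough, no estimator labels asymptotically more tasks correctly than belief propagation (BP).

Their lower bound is computed on the tree that the assignment resembles locally, so it does not cover other assignments with the same degrees. It is natural to expect that the tree is the best case, since a short cycle reaches the same worker twice where a tree would reach a new one. We ask whether this is true.

A sharp test is the *spectral barrier* $(\ell-1)(r-1)=1/q^2$ discussed in [1], where $q$ measures the quality of the crowd. Above it, message passing turns an arbitrarily weak collective bias toward the truth into a fixed gain over guessing. How far down can this threshold be moved by choosing the assignment? For crowds consisting mostly of spammers we find the answer, and it implies the following.

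> *The optimal threshold can be reached only with short cycles.*

**Contribution.** Let $\varepsilon\to0$ be the fraction of workers who are not spammers, so that $q$ is proportional to $\varepsilon$. We prove that the best threshold over all assignments is
$$(\ell-1)r=\frac{2+o(1)}{q}\sqrt{\frac{\ln(1/\varepsilon)}{I}},$$
where $I$ is an explicit relative entropy. On locally tree-like assignments, every estimator fails below $(1-o(1))\log_2(1/\varepsilon)/\varepsilon$, which is larger by an unbounded factor. We also give a spammer–hammer crowd for which the optimal error tends to $1/2$ on the random regular assignment, while disjoint complete blocks with the same degrees have error at most $0.46$.

**Related work.** Karger, Oh and Shah [3] proved that random regular assignments need the minimax budget up to a constant factor when $r$ is large enough. Their moment recursion gives amplification above the spectral barrier. Schmidt and Zdeborová [4] located easy, hard and impossible phases for random assignments in a dense limit. In coding theory, spatial coupling lets BP reach the maximum a posteriori (MAP) threshold of a random graph [8], but leaves that threshold unchanged [9]. Our design lowers the information-theoretic threshold itself.

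The closest converse valid on all graphs is the information-percolation bound of Abbe and Boix-Adserà [5] and Polyanskiy and Wu [6]. For our crowds with no spammers, it shows that no assignment beats the spectral barrier, so the tree is indeed best there. With spammers, revealing them and applying it gives a converse of order $1/\varepsilon$. We borrow their idea of replacing observations by erasures one at a time. The new step shows that a worker who cannot be recognized may be erased with probability close to one.

Comparing workers on common tasks is a familiar device; see, for instance, Shah and Lee Yu [7]. The analysis of our algorithm is a second-moment argument in the manner of [3, 10].

**Organization.** Section 2 describes the model and our design. Section 3 states the results and Section 4 proves them, using two lemmas proved in Section 5. Section 6 discusses what remains open.

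## 2 Preliminaries

### 2.1 Crowdsourced Classification Problem

An assignment is a simple bipartite graph $G$ between a set $V$ of $n$ tasks and a set $W$ of workers, fixed before any answer is seen. Let $N_u$ be the tasks of worker $u$ and $M_i$ the workers of task $i$. We call $G$ an *$(\ell,r)$-assignment* if $|M_i|\le\ell$ and $1\le|N_u|\le r$ for all $i$ and $u$.

The labels $s_i\in\{\pm1\}$ are independent and uniform. Worker $u$ has reliability $(1+\theta_u)/2$. Given $s$ and $\theta$, the answers $A_{iu}\in\{\pm1\}$ are independent with means $\theta_us_i$. We study the adversary–spammer–hammer crowd
$$\theta_u=a\,h_u\,\xi_u,\qquad h_u\sim\mathrm{Bernoulli}(\varepsilon),\qquad \xi_u\in\{\pm1\},\quad \mathbb E\,\xi_u=m,$$
where $a,m\in(0,1]$ and all these variables are independent. The synthetic crowds in [1] have this form with $a=0.8$. The usual parameters are $\mu=\mathbb E\theta_u=\varepsilon am$ and $q=\mathbb E\theta_u^2=\varepsilon a^2$.

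A worker with $h_u=0$ is a *spammer*, whose answers are fair coins. The other workers are *informed*. For them we write $A_{iu}=s_i\xi_uZ_{iu}$, with independent signs $Z_{iu}$ of mean $a$.

Throughout,
$$L=\ln(1/\varepsilon),\qquad K=\varepsilon(\ell-1)r,\qquad I(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),\qquad I=I(a^2).$$
The *overlap* of two distinct workers is $t_{uv}=|N_u\cap N_v|$. It satisfies
$$\varepsilon\sum_{v\ne u}t_{uv}\le K.\tag{1}$$

### 2.2 MAP Estimator and Its Gain

Let $P_{\sf err}(\hat s)=\frac1n\sum_i\Pr[\hat s_i\ne s_i]$. The gain of the MAP estimator over guessing is $\Delta_m(G)=\frac12-\min_{\hat s}P_{\sf err}(\hat s)$. With $\Phi_i=\mathbb E\big[\mathbb E[s_i\mid A]^2\big]$, the Cauchy–Schwarz inequality gives
$$\Delta_m(G)=\frac1{2n}\sum_i\mathbb E\big|\mathbb E[s_i\mid A]\big|\le\frac12\Big(\frac1n\sum_i\Phi_i\Big)^{1/2}.\tag{2}$$

The gain of majority voting vanishes as $m\to0$. We say that a sequence of possibly random assignments $G_n$ *amplifies* if
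$$\liminf_{m\to0}\ \liminf_{n\to\infty}\ \mathbb E\,\Delta_m(G_n)>0.$$
The sequence is *locally tree-like* if, for each $k$, the expected fraction of tasks whose ball of radius $k$ contains a cycle tends to zero. Random regular assignments are locally tree-like.

### 2.3 Screened Message Passing

Fix integers $t,d$ with $r_1:=r-dt\ge r/2$, and a number $x\in(0,1)$. Take a random $(\ell,d)$-regular graph between *batches* and workers. Independently, take a random $(\ell,r_1)$-regular graph between *link tasks* and the same workers. Their union, the *skeleton*, is locally tree-like.

Now replace each batch by $t$ tasks, all given to the $\ell$ workers of that batch. The result is an $(\ell,r)$-regular graph, which we call the *screened assignment*.

Two workers in a common batch are *mates*. For mates $u,v$, let $C_{uv}$ be the sign of $\sum_jA_{ju}A_{jv}$ over that batch if this sum has absolute value at least $xt$. Otherwise let $C_{uv}=0$. Let $N_u'$ be the link tasks of $u$. Starting from $Y^0_{u\to j}=1$, iterate over link tasks $j$:
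$$X^k_{j\to u}=\sum_{w\in M_j\setminus u}A_{jw}Y^k_{w\to j},$$
$$Y^{k+1}_{u\to j}=\sum_{v\text{ mate of }u}\Big(|C_{uv}|\sum_{j'\in N'_u\setminus j}A_{j'u}X^k_{j'\to u}+C_{uv}\sum_{j'\in N'_v}A_{j'v}X^k_{j'\to v}\Big).\tag{3}$$
Each link task is labeled by randomly rounding $\sum_{w\in M_j}A_{jw}Y^k_{w\to j}$, as specified in Section 4.1. The other tasks are guessed. For fixed degrees, an iteration takes time $O(n)$.

## 3 Performance Guarantees

### 3.1 Optimal Threshold over All Assignments

**Theorem 1.** *Fix $\ell\ge2$, $a\in(0,1]$ and $\delta\in(0,1)$, and let*
$$r^*=\frac{2}{(\ell-1)q}\sqrt{\frac LI}.$$
*The following hold for all sufficiently small $\varepsilon$.*

*(a) If $r\ge(1+\delta)r^*$, the screened assignment amplifies. More precisely, there are $t,d,x$ and $c>0$, none depending on $m$, such that $O(1+\log(1/m))$ iterations of (3) give $\limsup_n\mathbb E\,P_{\sf err}\le\frac12-c$.*

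*(b) If $r\le(1-\delta)r^*$, every $(\ell,r)$-assignment $G$ satisfies*
$$\Delta_m(G)\le\sqrt{mK/\delta}.$$
*In particular, no sequence of assignments amplifies.*

Here is the intuition for the square root. Two informed workers can be recognized once they share about $t=2L/I$ tasks. If half of the workload goes to batches, an informed worker is recognized with probability about $K/(2t)$. Between two recognized workers, a single common task already carries information $a^4$. Each member of a recognized pair meets $K/2$ informed workers through link tasks. Information therefore spreads when $a^4K^2/(2t)>1$, which is the condition $r>r^*$. Part (b) says that no other use of the workload does better.

### 3.2 Suboptimality of Tree-Like Assignments

**Theorem 2.** *For each $\delta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$ and $K\le(1-\delta)\log_2(1/\varepsilon)$, then every locally tree-like sequence of $(\ell,r)$-assignments satisfies*
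$$\lim_{m\to0}\ \limsup_{n\to\infty}\ \mathbb E\,\Delta_m(G_n)=0.$$

For small $\varepsilon$, a wide range of $r$ satisfies both Theorem 1(a) and Theorem 2. In that range the gain of (3) exceeds the MAP gain on the random regular assignment by any prescribed factor, once $m$ is small enough. This holds for each fixed $\ell\ge2$.

Short cycles can also lower the error by an absolute constant, in a crowd with no adversaries.

**Theorem 3.** *Let $a=m=1$, $\ell=\lfloor0.49/\varepsilon\rfloor$ and $r=\lceil2.02\log_2(1/\varepsilon)\rceil$, with $\varepsilon$ sufficiently small. On every locally tree-like sequence of $(\ell,r)$-assignments, the optimal error is asymptotically at least $\frac12-\varepsilon^{c}$, where $c>0$ is absolute. On a disjoint union of complete blocks of $r$ tasks and $\ell$ workers, it is at most $0.46$.*

## 4 Proofs of Theorems

The notation $o(1)$ refers to $\varepsilon\to0$.

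### 4.1 Proof of Theorem 1(a)

Take $t=\lceil(2+\delta)L/I\rceil$ and $d=\lfloor(1+\delta)r^*/(2t)\rfloor$. Then $d\to\infty$ and $\varepsilon d\to0$. Choose a constant $x\in(0,a^2)$ with $(2+\delta)I(x)\ge(2+\delta/2)I$.

If two mates are both informed, then $C_{uv}=\xi_u\xi_v$ with probability $1-o(1)$. If one of them is a spammer, Chernoff's bound gives $\Pr[C_{uv}\neq0]\le2\varepsilon^{2+\delta/2}$, even conditionally on the answers of all other workers.

We may compute as if the skeleton were a tree, since $k$ is fixed as $n\to\infty$. Let $D=\sum_v|C_{uv}|$. Given that $C_{uv}\ne0$, any other mate $v'$ has $C_{uv'}\ne0$ with probability at most $2\varepsilon$. Hence
$$\mathbb ED\le(1+o(1))\,d(\ell-1)\varepsilon^2,\qquad \mathbb ED^2\le(1+2\varepsilon d\ell)\,\mathbb ED.$$

Put $\alpha_k=\mathbb E[\theta_uY^k_{u\to j}]$ and $\sigma_k^2=\mathbb E[(Y^k_{u\to j})^2]$. Condition on the reliabilities of $u$ and its mates and on all the $C_{uv}$. The terms $A_{j'w}X^k_{j'\to w}$ in (3) are then independent. Each has mean $\theta_w(\ell-1)\alpha_k$ and second moment $(\ell-1)\sigma_k^2+(\ell-1)(\ell-2)\alpha_k^2$. Therefore
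$$\alpha_{k+1}=\lambda\alpha_k,\qquad \sigma^2_{k+1}\le\rho\,\sigma_k^2+C\alpha_k^2,$$
where $C$ depends only on the degrees and
$$\lambda=(\ell-1)\sum_v\big((r_1-1)\,\mathbb E[\theta_u^2|C_{uv}|]+r_1\,\mathbb E[\theta_u\theta_vC_{uv}]\big),\qquad \rho=(\ell-1)r_1(\mathbb ED^2+\mathbb ED).$$
Neither $\lambda$ nor $\rho$ depends on $m$. With $b=2r_1d(\ell-1)^2\varepsilon^2$, we have $\lambda\ge(1-o(1))a^2b$ and $\rho\le(1+o(1))b$. Since $r_1\ge(1+\delta)r^*/2$,
$$\frac{\lambda^2}{\rho}\ge(1-o(1))\,a^4b\ge(1-o(1))\frac{2(1+\delta)^2}{2+\delta}>1.$$

Initially $\sigma_0^2/\alpha_0^2=\mu^{-2}$. So after $O(1+\log(1/m))$ iterations, $\sigma_k^2/\alpha_k^2\le C':=1+C/(\lambda^2-\rho)$. The statistic
$$X_j=\frac1{\ell\alpha_k}\sum_{w\in M_j}A_{jw}Y^k_{w\to j}$$
then satisfies $\mathbb E[s_jX_j]=1$ and $\mathbb EX_j^2\le C'$.

Let $\hat s_j$ be a random sign whose mean is $X_j/C'$ clipped to $[-1,1]$. Using $(|y|-1)_+\le y^2/4$, we get $\mathbb E[s_j\hat s_j]\ge3/(4C')$. At least half of the tasks are link tasks, so $c=3/(16C')$ works. ∎

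### 4.2 An Oracle for Arbitrary Assignments

The lower bounds use an oracle that identifies only a few of the informed workers. It has parameters $b_{uv},\tau,\gamma$, chosen in one of two ways.

* **Setting I**, used under the hypotheses of Theorem 1(b): $b_{uv}=\min\{1,t_{uv}/L^{0.8}\}$, $\tau=L^{0.9}$ and $\gamma=1$.
* **Setting II**: $b_{uv}=0$ and $\tau=(1-\delta/2)\log_2(1/\varepsilon)$. The constant $\gamma=\gamma(\delta)>0$ is so small that $(2e^\gamma)^\tau\le\varepsilon^{-1+\delta/3}$ and $(1-\delta)(e^\gamma-1)<(1-\delta/2)\gamma$.

In both settings let $t_*=(2-\delta)L/I$ and $\eta=4\varepsilon^{\delta/8}$.

Join any two informed workers $u,v$ by a *bond*, independently with probability $b_{uv}$. The connected components of the informed workers under bonds are called *units*. A unit is *large* if it has at least three workers. It is a *long pair* if it consists of two workers with overlap above $t_*$. Every other unit is *small*.

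Let $c(U)$ be the number of tasks answered both by a member of the unit $U$ and by an informed worker outside $U$. Let
$$\Lambda_{uv}=\max_{\pm}\prod_{j\in N_u\cap N_v}(1\pm a^2A_{ju}A_{jv}).$$
We define a random set of open edges in three steps.

1. All large units, all long pairs, and all small pairs with $\Lambda_{uv}>\varepsilon^{-2+\delta/2}$ are *exposed*. Each remaining unit is exposed independently with probability $\min\{1,e^{\gamma(c(U)-\tau)}\}$.
2. Each worker independently wins a lottery with probability $\eta$. A unit is *shown* if it is exposed or contains a winner.
3. Edges of $G$ at workers in long pairs are *open* independently with probability $a^2$. All edges at the other shown units are open. The remaining edges are closed.

Finally, we generate $\xi$ as follows. Each worker is *anchored* with probability $m$, in which case $\xi_u=1$. Otherwise $\xi_u$ is uniform. For informed $u$ and $v$, the quantity $\Lambda_{uv}$ depends only on $Z$. The open edges are therefore independent of $s$, $\xi$ and the anchors.

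**Lemma 1.** *In either setting, for all sufficiently small $\varepsilon$, every task $i$ satisfies*
$$\Phi_i\le\Pr[\text{an open path joins $i$ to an anchored worker}].$$
*In Setting II, how small $\varepsilon$ must be depends only on $\delta$.*

### 4.3 Proof of Theorem 1(b)

The next lemma counts open paths. The matrix $B$ accounts for crossing a unit and $P$ for moving to the next unit.

**Lemma 2.** *In Setting I, for sufficiently small $\varepsilon$, there are symmetric nonnegative $W\times W$ matrices $B$ and $P$ with the following properties. Their respective row sums $\kappa_u\in(0,1]$ and $\omega_u$ satisfy $\kappa_u\omega_u\le1-\delta/2$. The probability in Lemma 1 is at most*
$$m\varepsilon\sum_{u\in M_i}\sum_{k\ge1}\big[B(PB)^{k-1}\mathbf 1\big]_u.$$

For any symmetric nonnegative matrix $S$ we have $|y^{\sf T}Sy|\le\sum_uy_u^2\sum_vS_{uv}$. With $E=\mathrm{diag}(\kappa)$, this gives
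$$\|E^{-1/2}BE^{-1/2}\|\le1,\qquad\|E^{1/2}PE^{1/2}\|\le1-\delta/2.$$
Hence $\mathbf 1^{\sf T}B(PB)^{k-1}\mathbf 1\le|W|(1-\delta/2)^{k-1}$. Each worker has at most $r$ tasks and $|W|\le n\ell$, so the two lemmas give
$$\frac1n\sum_i\Phi_i\le\frac{2m\varepsilon r\ell}{\delta}\le\frac{4mK}{\delta}.$$
The claim follows from (2). ∎

### 4.4 Proofs of Theorems 2 and 3

Use Setting II. Suppose that the ball of radius $2k+1$ around $i$ is a tree, and consider a path from $i$ through workers $u_1,\dots,u_k$. If they are informed, then $c(\{u_l\})\le2+T_l$, where $T_l$ counts the other informed workers on the tasks of $u_l$ that are off the path. The $T_l$ are independent, and each is dominated by $\mathrm{Bin}((\ell-1)r,\varepsilon)$.

All $k$ workers are therefore shown with probability at most $(\varepsilon\beta_0)^k$, where
$$\beta_0=\exp\big(2\gamma+K(e^\gamma-1)-\gamma\tau\big)+\eta\le\varepsilon^{c}$$
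for some $c=c(\delta)>0$. For small $\varepsilon$ we have $K\beta_0\le1/2$. Summing over paths gives
$$\Pr[\text{some path from $i$ passes through $k$ workers, all shown}]\le\ell\varepsilon\beta_0\,2^{1-k}.\tag{4}$$

Outside this event, an open path from $i$ can reach only the workers within distance $2k$, of whom there are at most $(\ell r)^k$. Lemma 1 thus gives $\Phi_i\le\ell\,2^{1-k}+m(\ell r)^k$. Letting $n\to\infty$, then $m\to0$, then $k\to\infty$ in (2) proves Theorem 2.

The parameters of Theorem 3 satisfy the hypothesis of Theorem 2 with $\delta=0.01$. Lemma 1 and (4) with $k=1$ give $\Phi_i\le\beta_0$ whenever the ball of radius 3 around $i$ is a tree. By (2), this proves the lower bound.

In a complete block, if two workers submit identical answer vectors, output that vector. Otherwise guess. A match involving a spammer has probability at most $\ell^22^{-r}=o(1)$. The block contains at least two informed workers with probability tending to $1-1.49e^{-0.49}>0.087$. The error is therefore at most $0.4565+o(1)$. ∎

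## 5 Proofs of Lemmas

### 5.1 Proof of Lemma 1

We use two inequalities for functions of independent uniform signs.

* *Hypercontractivity* [11, Theorem 9.21]: if $f$ has degree at most $D$ and $\zeta>0$, then $\|f\|_{2+\zeta}^2\le(1+\zeta)^D\|f\|_2^2$.
* *Finner's inequality* [12]: if each coordinate affects at most $\ell$ of the functions $F_v\ge0$, then $\mathbb E\prod_vF_v\le\prod_v\|F_v\|_\ell$.

For data $\mathcal D$, let $\Phi(\mathcal D)=\mathbb E\big[\mathbb E[s_i\mid\mathcal D]^2\big]$. Suppose that $\mathcal D=(\mathcal R,X)$ and
$$\mathrm{Var}\big(\mathbb E[s_i\mid\mathcal R,X]\,\big|\,\mathcal R\big)\le\eta'\,\mathrm{Var}\big(\mathbb E[s_i\mid\mathcal R,X']\,\big|\,\mathcal R\big).\tag{5}$$
Then $\Phi$ does not decrease if we delete $X$ and instead supply $X'$ with probability $\eta'$, by an independent coin.

**Step 1: deleting one worker at a time.** Give the estimator $A$, the anchors, and a list of the exposed units. Process the workers in a fixed order. If $u$ belongs to a listed unit, do nothing. Otherwise delete its answer vector $A_u$ and announce its lottery result. If $u$ wins, reveal $h_u$. If moreover $h_u=1$, append its unit to the list, together with all the answers of that unit.

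At the end, the list consists of the shown units and only their answers remain. We claim that no step decreases $\Phi$.

Fix $u$ and a value of the data $\mathcal R$ left after deleting $A_u$, with $u$ unlisted. A win reveals at least $X'=(h_u,h_uA_u)$. It is therefore enough to prove (5) with $X=A_u$ and $\eta'=\eta$. Put $\tilde s=s_i-\mathbb E[s_i\mid\mathcal R,h_u=0]$, and for $y\in\{\pm1\}^{N_u}$ define
$$g(y)=2^{|N_u|}\Pr[h_u=1,A_u=y\mid\mathcal R],\qquad f(y)=2^{|N_u|}\,\mathbb E[\tilde s\,h_u1\{A_u=y\}\mid\mathcal R].$$
Below, $\mathbb E_y$ and all norms refer to the uniform measure on $y$.

**Step 2: $g$ is small.** We show that for each fixed $p\ge1$ and all sufficiently small $\varepsilon$,
$$\|g\|_p\le\varepsilon^{\delta/4}.\tag{6}$$

Condition on the anchors. A *configuration* consists of $\theta$, the bonds, all answers, the exposure status of each unit, and the lottery results so far. It determines $\mathcal R$.

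Take a configuration in which $u$ lies in an unlisted unit $U$. Then $U$ is small, $c(U)<\tau$, and no previously processed member of $U$ has won. Turn the members of $U$ into spammers and keep everything else, including all answers. This leaves $\mathcal R$ unchanged. We bound the ratio of the old probability to the new one, summed over the signs $\xi_w$ for $w\in U$.

* *Reliabilities.* These contribute $(\varepsilon/(1-\varepsilon))^{|U|}\le(2\varepsilon)^{|U|}$. The bonds at $U$ and the status of $U$ contribute at most $1$.
* *Answers.* Given $\theta$, task $j$ has likelihood proportional to $\mathbb E_s\prod_{w\in M_j}(1+\theta_wA_{jw}s)$. Write the product as $F(s)F'(s)$, where $F$ collects the members of $U$. If no other informed worker answers $j$, then $F'=1$. In any case $\mathbb E_s[FF']\le2\,\mathbb E_sF\;\mathbb E_sF'$. Moreover $\mathbb E_sF=1$ unless $U=\{u,v\}\subseteq M_j$, in which case $\mathbb E_sF=1+\theta_u\theta_vA_{ju}A_{jv}$. The answers thus contribute at most $2^{c(U)}$ for a singleton and $2^{c(U)}\Lambda_{uv}$ for a pair.
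* *Other units.* A task stops counting toward $c(U')$ only if $U$ and $U'$ were the only units answering it. So the values $c(U')$ drop by at most $c(U)$ in total. The exposed units contribute at most $e^{\gamma c(U)}$, and the unexposed units at most $1$.

In the new configuration, $A_u$ is uniform and independent of everything else. Let $\Gamma=(2e^\gamma)^\tau$. For each $v$ with $t_{uv}\ge1$ let
$$Q_v(y)=\varepsilon^{2-\delta/2}\Lambda_{uv}\,1\{\Lambda_{uv}\le\varepsilon^{-2+\delta/2}\}\in[0,1],$$
where $\Lambda_{uv}$ is evaluated at $A_u=y$. Summing over $U$ gives
$$g(y)\le2\varepsilon\Gamma+4\varepsilon^{\delta/2}\,\Gamma\;\mathbb E\Big[\sum_vQ_v(y)\,\Big|\,\mathcal R,\,h_u=0\Big],$$
where the expectation is over the answers of the other workers.

In Setting II there are no pairs, so the second term is absent and (6) follows.

In Setting I we have $\Gamma=\varepsilon^{-o(1)}$. Fix the other answers. Since $\mathbb E_y\Lambda_{uv}\le2$, inequality (1) gives $\sum_v\mathbb E_yQ_v\le2K\varepsilon^{1-\delta/2}\le1$. Each coordinate of $y$ affects fewer than $\ell$ of the $Q_v$. By Finner's inequality,
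$$\mathbb E_y\exp\Big(\frac1\ell\sum_vQ_v\Big)\le\prod_v(1+2\,\mathbb E_yQ_v)^{1/\ell}\le e.$$
So $\|\sum_vQ_v\|_p$ is bounded in terms of $p$ and $\ell$. Minkowski's inequality now gives (6).

**Step 3: $f$ has low degree.** Fix $\theta$ and the bonds so that $u$ lies in a small unit with $c(U)<\tau$. Only these cases contribute to $f$. Let $T$ be the set of tasks of $u$ that equal $i$ or are answered by another informed worker. Then $|T|\le D$, where $D=t_*+\tau+1$ in Setting I and $D=\tau+1$ in Setting II.

For $j\in N_u\setminus T$, the uniform label $s_j$ affects only $A_{ju}$. These answers are therefore uniform, and independent of $s_i$, $\mathcal R$ and the rest of $A_u$. Hence $f$ is a sum of functions of at most $D$ coordinates each, and has degree at most $D$.

Since $D=O(L)$, we can fix $\zeta>0$ with $(1+\zeta)^D\le\varepsilon^{-\delta/8}$. Let $p=1+2/\zeta$. By Hölder's inequality, hypercontractivity and (6),
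$$\mathbb E_y[f^2g]\le\|f\|_{2+\zeta}^2\,\|g\|_p\le\varepsilon^{\delta/8}\,\mathbb E_yf^2.$$
Cauchy–Schwarz gives $(\mathbb E_yf^2)^2\le\mathbb E_y[f^2/g]\;\mathbb E_y[f^2g]$, with $0/0=0$. Therefore
$$\mathbb E_yf^2\le\varepsilon^{\delta/8}\,\mathbb E_y[f^2/g].\tag{7}$$

Let $h=\Pr[h_u=1\mid\mathcal R]=\mathbb E_yg\le1/2$. A spammer's answers are independent of $(s_i,\mathcal R)$, so
$$\mathbb E[\tilde s\mid\mathcal R,A_u=y]=\frac{f(y)}{1-h+g(y)}.$$
The left side of (5) is thus at most $\mathbb E_y[f^2/(1-h+g)]\le2\,\mathbb E_yf^2$.

On the other side, $\mathbb E[\tilde s\mid\mathcal R,X']$ equals $f/g$ when $h_u=1$ and vanishes otherwise. Its squared mean is at most $h$ times its second moment, so its variance is at least $\frac12\mathbb E_y[f^2/g]$. With (7), this proves (5) for $\eta'=4\varepsilon^{\delta/8}$.

**Step 4: percolation.** This step is the argument of [5, 6]. Reveal in addition all $h_u$, the bonds, the exposure and lottery coins, and the noise $Z$ of every informed worker outside the long pairs. These determine the list. Given them, the labels and the unanchored signs $\xi_u$ are independent and uniform, and the noise of the long pairs keeps its product law.

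The estimator now sees $s_j\xi_u$ on each edge at a shown worker, except that in a long pair it sees $s_j\xi_uZ_{ju}$. For any law of a sign $X'$, the squared correlation between $X'$ and $X'Z_{ju}$ is at most $a^2$. Functions of a sign are affine, so (5) holds with $X'=s_j\xi_u$, $X=X'Z_{ju}$ and $\eta'=a^2$.

Replace these observations one at a time. The estimator then sees $s_j\xi_u$ exactly on the open edges. If the open component of $i$ contains no anchor, flipping all its signs preserves both the prior and the data. In that case the conditional mean of $s_i$ is zero. ∎

### 5.2 Proof of Lemma 2

**Step 1: small units are rarely shown.** Fix the set $H$ of informed workers. Let $U_1,\dots,U_k$ be disjoint subsets of $H$ of size one or two, and let $F$ be a set of pairs in $H$. We claim that
$$\Pr[\text{all pairs in $F$ are bonds and each $U_l$ is a small shown unit}\mid H]\le\beta^k\prod_{uv\in F}b_{uv},\tag{8}$$
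where $\beta=2\exp(-L^{0.1}/16)$.

Call $U_l$ *dense* if some $w_l\in U_l$ has $\sum_{v\in H\setminus w_l}b_{w_lv}\ge L^{0.1}/4$. This depends only on $H$.

Suppose that $U_l$ is a small unit and is not dense. For $w\in U_l$ and informed $v\notin U_l$ there is no bond, so $b_{wv}<1$ and $t_{wv}=L^{0.8}b_{wv}$. Hence $c(U_l)\le\tau/2$.

If $U_l=\{u,v\}$, then $\Lambda_{uv}$ is the larger of the two products $\Lambda^\pm=\prod_j(1\pm a^2Z_{ju}Z_{jv})$. We have $\mathbb E\Lambda^-\le1$. Also, $\ln\Lambda^+$ is a sum of at most $t_*$ independent bounded terms of mean $I$, which are constant when $a=1$. The inequalities of Markov and Hoeffding give $\Pr[\Lambda_{uv}>\varepsilon^{-2+\delta/2}]\le\varepsilon^{c}$ for some $c=c(a,\delta)>0$.

Given the bonds, the small units that are not dense are therefore shown independently, each with probability at most $\varepsilon^c+e^{-\tau/2}+2\eta\le\beta$.

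Now let $k'$ be the number of dense sets. If they are all small units, then the number $J$ of bonds touching their vertices $w_l$ is at most $k'$. But $\mathbb EJ\ge k'L^{0.1}/8$, so
$$\Pr[J\le k']\le2^{k'}\,\mathbb E\,2^{-J}\le2^{k'}e^{-\mathbb EJ/2}\le\beta^{k'}.$$
This event is decreasing in the bonds, whereas the presence of $F$ is increasing. Under a product measure such events are negatively correlated, by Harris's inequality [13]. This proves (8).

**Step 2: the matrices.** A *witness* for workers $x,y$, possibly equal, is a tree on a set of workers containing both. It has one of three types.

1. A single edge $uv$ with $t_{uv}>t_*$. Its weight is $\varepsilon$.
2. A tree on three vertices, or a path from $x$ to $y$ on more than three vertices. Its weight is $a^{-4}\prod_{uv}\varepsilon b_{uv}$, where the product is over its edges.
3. A single vertex or a single edge. Its weight is $a^{-4}\beta\prod_{uv}\varepsilon b_{uv}$.

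A witness is *realized* if its vertices are informed and its edges are bonds. For type 1 we also require that it be a long pair, and for type 3 that it be a small shown unit. Every shown unit containing $x$ and $y$ contains a realized witness for them.

Let $B_{xy}$ be the total weight of the witnesses for $x,y$, and let
$$P_{uv}=\varepsilon a^4\,t_{uv}\,1\{t_{uv}<L^{0.8}\}\quad(u\ne v),\qquad P_{uu}=0.$$
Both matrices are symmetric.

Put $\nu_u=\varepsilon\,|\{v:t_{uv}>t_*\}|$. By (1), $\varepsilon\sum_vb_{uv}\le\bar b:=K/L^{0.8}=O(L^{-0.3})$. Summing over the three types gives
$$0<\kappa_u\le2\nu_u+a^{-4}\big(5\bar b^2+\beta(1+2\bar b)\big)=2\nu_u+O(L^{-0.6}).$$
Inequality (1) also gives
$$a^{-4}\omega_u+t_*\nu_u\le K.$$
In particular $\kappa_u\le1$ and $\omega_u=O(\sqrt L)$. By the arithmetic–geometric mean inequality and the hypothesis $r\le(1-\delta)r^*$,
$$2\nu_u\omega_u\le\frac{a^4K^2}{2t_*}\le\frac{2(1-\delta)^2}{2-\delta}\le1-\delta.$$
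Hence $\kappa_u\omega_u\le1-\delta+O(L^{-0.1})\le1-\delta/2$.

**Step 3: counting paths.** A *chain* consists of shown units $U_1,\dots,U_k$, workers $x_l,y_l\in U_l$, and tasks $j_1,\dots,j_{k-1}$, such that:

* $x_1\in M_i$ and $y_k$ is anchored;
* the edges $(j_l,y_l)$ and $(j_l,x_{l+1})$ are open for each $l<k$.

An open path from $i$ to an anchor gives a chain. In a shortest chain the units are distinct and the tasks are distinct, since any repetition allows a shortcut. The workers $y_l$ and $x_{l+1}$ then lie in different units, so their overlap is below $L^{0.8}$. Choosing a realized witness for $x_l,y_l$ in each unit gives $k$ vertex-disjoint witnesses.

Fix such witnesses and tasks. Their vertices are informed independently with probability $\varepsilon$ each. Given $H$, inequality (8) bounds the probability of the bonds and of the type 3 conditions.

Given the shown units, the $2(k-1)$ distinct edges are open independently. Each unit carries at most two of them. So they are all open with probability at most $a^{4(k-1)}$, multiplied by $a^{-4}$ for each witness of type 2 or 3. Finally, $y_k$ is anchored with probability $m$, independently of the rest.

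There are $t_{y_lx_{l+1}}$ choices of $j_l$. Summing over tasks and witnesses, the chains with given workers $x_l,y_l$ contribute at most
$$m\varepsilon\,B_{x_1y_1}P_{y_1x_2}B_{x_2y_2}\cdots P_{y_{k-1}x_k}B_{x_ky_k}.$$
Summing over these workers and over $k$ proves the lemma. ∎

## 6 Conclusion and Discussion

When most workers are spammers, an assignment has two jobs. It must let the requester recognize informed workers, and it must connect them. Recognition is cheapest with long overlaps, and connection is cheapest with overlaps of one task. Dividing the workload evenly between the two attains the optimal threshold. A locally tree-like assignment has almost no long overlaps, and loses an unbounded factor.

The results have limits. They are asymptotic in $\varepsilon$. For fixed $\ell$ the gain above the threshold is necessarily small, since only about a fraction $\ell\varepsilon$ of the tasks meet an informed worker. We do not claim that the constant in Theorem 2 is sharp. We also do not decide whether the random regular assignment is exactly optimal when the crowd and $r$ are fixed and $\ell$ is large, which is the regime of the main theorem of [1].

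Finally, our informed workers all have the same strength $a$. With a spread of strengths, the batch length would decide which pairs can be recognized, and it would be interesting to find the optimal constant in that case.
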